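\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ys}{y^{\star}}
\newcommand{\ex}{\mathfrak{e}_{\alpha}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}

\title{Vanishing regularization in bilinear pointwise tracking:\\ unattainable targets and the $4$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We let the regularization parameter $\alpha$ tend to zero in a bilinear pointwise tracking problem for a semilinear elliptic PDE on a Lipschitz domain in two or three dimensions. We assume that the source is nonnegative and nontrivial, that some targets are nonpositive, and that these are prescribed outside the support of the source. Suppose that all targets lie strictly below the largest state and that the upper control bound grows faster than $|\log\alpha|^2$. Then globally optimal controls, divided by $|\log\alpha|^2$, converge in $L^2$ along subsequences to $|\nabla\phi|^2$, where $\phi$ solves a free boundary problem for the $4$-Laplacian. We identify the limits of the rescaled cost and of the rescaled residuals at the nonpositive targets, and we give an example of symmetry breaking. If instead some target exceeds the largest state, none equals it, and there is no upper bound, the absorption concentrates at tracking points. The excess cost is then asymptotic to an explicit multiple of $|\log\alpha|^{-1}$ in two dimensions and of $\sqrt{\alpha}\,|\log\alpha|^2$ in three.
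\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the shape of optimal controls in bilinear pointwise tracking when the cost of the control is small. The setting is that of Ot\'arola, Quero, and Sasso \cite{OQS1}. Fix a bounded Lipschitz domain $\Omega\subset\R^d$ with $d\in\{2,3\}$, a finite set $\D\subset\Omega$, real targets $\{y_t\}_{t\in\D}$, and $\alpha\in(0,1)$. One minimizes
\begin{equation}\label{eq:cost}
J_\alpha(y,u):=\frac12\sum_{t\in\D}(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
over the solutions of the \emph{state equation}
\begin{equation}\label{eq:state}
-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
under the \emph{control constraints}
\begin{equation}\label{eq:box}
u\in L^2(\Omega),\qquad \mathtt a\le u\le\mathtt b_\alpha\ \text{ a.e. in }\Omega.
\end{equation}
The lower bound $\mathtt a\in\R$ is fixed. The upper bound $\mathtt b_\alpha\in(\mathtt a,\infty]$ may depend on $\alpha$.

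In models such as the chemotherapy models mentioned in \cite{OQS1}, $y$ is a density and $u$ is a removal rate. It is then natural to ask for $y$ to vanish at some points and to take given positive values at others. An unconstrained additive control can do this exactly, so optimal additive controls stay bounded as $\alpha\downarrow0$. A bilinear control cannot: if the source $g:=f-a(\cdot,0)$ is nonnegative and nontrivial, every state satisfies $0<y\le\ys$, where $\ys$ is the state of $u\equiv\mathtt a$. We ask the following question. \emph{If the upper bound is not in the way, how do the optimal controls for such targets blow up as $\alpha\downarrow0$, and which shape do they take?}

Optimality conditions and regularity for \eqref{eq:cost}--\eqref{eq:box} are established in \cite{OQS1}, and finite element error bounds in \cite{OQS2}. These works build on the theories of bilinear control \cite{CCM,KV} and of additive pointwise tracking \cite{AFO,BMV}, and they keep $\alpha$ fixed. The limit $\alpha\downarrow0$ is analyzed in \cite{PW,WW} for additive controls with fixed bounds, and bilinear problems with $\alpha=0$ in \cite{CWW}. In those works the unregularized problem has a solution. In ours it has none once the upper bound is removed.

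The closest result known to us comes from probability. In their study of the KPZ equation, Lin and Tsai \cite{LT} prove that the least squared $L^2$ norm of a potential that reduces one value of the one-dimensional heat kernel to $e^{-\lambda}$ is asymptotic to an explicit multiple of $\lambda^{5/2}$. Their proof uses the Feynman--Kac formula and an explicit limit profile. From the weak noise theory that they review we take the idea of passing to the logarithm of the state and discarding the viscous term. Here this suggests $u\approx|\nabla\log y|^2$, so that the control cost becomes a $4$-Dirichlet integral. Points have positive capacity for this integral because $d<4$. The same mechanism underlies the identity between extremal length and capacity \cite{Ziemer}. Our problem has no explicit profile, its state equation is nonlinear, and its targets compete, so that the limit problem is in general not convex.

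Let $\ell:=|\log\alpha|$, and let $\ex$ be the optimal cost minus $\frac12\sum_t\operatorname{dist}(y_t,[0,\ys(t)])^2$. Besides the assumptions of \cite{OQS1} on $a$ and the sign condition on $g$, we suppose that some target is nonpositive, that all such targets are prescribed outside $\supp g$, and that $y_t\ne\ys(t)$ for all $t$. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item \emph{A sharp minimum principle}: The least value at $t\notin\supp g$ of a state with $u\ge\mathtt a$ and $\|u-\mathtt a\|_{L^2}\le R$ is $\exp(-(\capa(t)^{-1/4}+o(1))R^{1/2})$, where $\capa(t)$ is a $4$-capacity (Corollary~\ref{cor:smp}). The Harnack inequality of Sirakov and Souplet \cite[Theorem 2.1]{SS}, which covers far more general operators, gives the power $R^{2/(4-d)}$ in place of $R^{1/2}$. For qualitative results with singular potentials, see \cite{OP}.
\item \emph{A free boundary problem}: If $y_t<\ys(t)$ for all $t$ and $\mathtt b_\alpha/\ell^2\to\infty$, then globally optimal pairs satisfy, along subsequences,
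\[
\ell^{-2}\bar u_\alpha\to|\nabla\phi|^2,\qquad \bar y_\alpha=\alpha^{\phi+o(1)},\qquad \ex\sim\frac{\alpha\ell^4}{2}\int_\Omega|\nabla\phi|^4\dx
\]
(Theorem~\ref{thm:main}). Where it is positive, $\phi$ solves the $4$-Laplace equation with Dirac masses at the nonpositive targets. These masses are the limits of the rescaled residuals (Theorem~\ref{thm:res}). The growth condition on $\mathtt b_\alpha$ is necessary.
\item \emph{Symmetry breaking}: As the positive targets tend to zero, the limit problem becomes a problem of Chebotarev type for the $4$-capacity (Theorem~\ref{thm:cheb}). This yields a three-dimensional example with two tracking points in which the sufficient second order condition of \cite{OQS1} fails at every global solution (Corollary~\ref{cor:sym}). Other mechanisms of nonuniqueness are described in \cite{CH,Pighin}.
\item \emph{Concentration}: If $y_t>\ys(t)$ for some $t$ and $\mathtt b_\alpha=\infty$, then $\ex$ is asymptotic to an explicit multiple of $\ell^{-1}$ for $d=2$ and of $\sqrt\alpha\,\ell^2$ for $d=3$. In the latter case, the controls have an explicit radial profile at each nonpositive target (Theorem~\ref{thm:conc}).
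\end{itemize}
We do not treat solutions that are only locally optimal, nor the regularity of the free boundary.

Section~\ref{sec:notation} fixes the notation and the assumptions. Section~\ref{sec:state} develops the estimates for the state equation. Section~\ref{sec:ocp} treats targets below $\ys$, and section~\ref{sec:conc} the case in which some target lies above $\ys$.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}
We write $s_+=\max\{s,0\}$, and $\langle z\rangle_{x,r}$ for the mean of $z$ over the ball $B_r(x)$. Let $\gamma:=1-d/4$, so that $W^{1,4}(\Omega)\hookrightarrow C^{0,\gamma}(\bar\Omega)$. Level sets of functions in $W^{1,4}(\Omega)$ are subsets of $\bar\Omega$. The fundamental solution of $-\Delta$ is normalized as
\[
\Gamma(r):=\frac1{2\pi}\log\frac{\operatorname{diam}\Omega}{r}\quad(d=2),\qquad \Gamma(r):=\frac1{4\pi r}\quad(d=3).
\]
Constants denoted by $C$ or hidden in $\lesssim$ do not depend on $\alpha$ or on the index of a sequence.

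\subsection{Assumptions}
The following conditions are in force throughout. The first three are taken from \cite{OQS1}; see also \cite{CCM}. The fourth is used in \cite[Theorem 5.2]{OQS2}.
\begin{enumerate}[label=(A.\arabic*)]
\item $a=a(x,y)$ is measurable in $x$ and $C^2$ in $y$, with $a(\cdot,0)\in L^2(\Omega)$.
\item $\partial_ya\ge a_0$ for some $a_0\in L^\infty(\Omega)$ with $a_0+\mathtt a\ge0$.
\item For $y$ in any bounded interval, and uniformly in $x$, the derivatives $\partial_ya$ and $\partial_y^2a$ are bounded and $\partial^2_ya$ is Lipschitz in $y$.
\item $f\in L^2(\Omega)$, and $g=f-a(\cdot,0)$ satisfies $g\ge0$ and $g\not\equiv0$.
\end{enumerate}
Let $K\subset\bar\Omega$ be the support of the measure $g\dx$, and set
\[
\D_-:=\{t: y_t\le0\},\qquad \D_\circ:=\{t:0<y_t<\ys(t)\},\qquad \D_+:=\{t:y_t>\ys(t)\}.
\]
\begin{enumerate}[label=(A.\arabic*),start=5]
\item $\D=\D_-\cup\D_\circ\cup\D_+$, $\D_-\neq\emptyset$, and $\D_-\cap K=\emptyset$.
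\end{enumerate}
For $t\in\D_-$ we put $\theta_t:=1$ if $y_t<0$ and $\theta_t:=1/2$ if $y_t=0$.

\subsection{Linear equations}
We use three classical facts. Let $O\subset\R^d$ be a bounded domain and let $0\le V\in L^2(O)$.
\begin{enumerate}[label=(L.\arabic*)]
\item\label{L1} Let $0\le z\in H^1_{\mathrm{loc}}(O)$ satisfy $-\Delta z+Vz\ge0$. Then $z$ vanishes a.e.\ or is locally bounded away from zero. If $z$ is a solution in $B_{2r}(x)\subset O$, then $\sup_{B_r(x)}z\le C\inf_{B_r(x)}z$, where $C$ depends only on a bound for $r^{2\gamma}\|V\|_{L^2(O)}$ \cite[section 2]{SS}. If $V$ is constant and $z$ is continuous, then $\|z\|_{L^1(F)}\le C(V,F,x)z(x)$ for $x\in O$ and compact $F\subset O$ \cite[Theorem 8.18]{GT}.
\item\label{L2} If $0\le z\in H^1_{\mathrm{loc}}(O)$ and $-\Delta z\le h\in L^2(O)$, then $z$ is the sum of a subharmonic and a continuous function. We define $z(x):=\lim_{r\downarrow0}\langle z\rangle_{x,r}$ at every point. For $B_r(x)\Subset O$,
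\[
z(x)\le\langle z\rangle_{x,r}+Cr^{2\gamma}\|h\|_{L^2(O)}.
\]
\item\label{L3} Let $O=\Omega$ and $t\in\D$. The Green function $G_t^V$ satisfies $z(t)=\int_\Omega G^V_t(-\Delta z+Vz)\dx$ for all $z\in H_0^1(\Omega)$ with $\Delta z\in L^2(\Omega)$. It is continuous on $\bar\Omega\setminus\{t\}$, it vanishes on $\partial\Omega$, and $0<G_t^V\le\Gamma(|\cdot-t|)$ in $\Omega$. For bounded $V,V'\ge0$, the identity $(-\Delta+V)(G^V_t-G^{V'}_t)=(V'-V)G_t^{V'}$ and the inclusion $\Gamma(|\cdot-t|)\in L^{5/2}(\Omega)$ give
\[
\|G_t^V-G_t^{V'}\|_{L^\infty(\Omega)}\lesssim\|V-V'\|_{L^{10}(\Omega)}.
\]
In particular, $G^V_t\ge\Gamma(|\cdot-t|)-C(1+\|V\|_{L^\infty(\Omega)})$.
\end{enumerate}

\section{The state equation}\label{sec:state}

Put $q:=u-\mathtt a$ and $\hat a(x,s):=a(x,s)-a(x,0)+\mathtt as$. The function $\hat a$ is nondecreasing in $s$ and vanishes at $s=0$, and \eqref{eq:state} becomes
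\begin{equation}\label{eq:stateq}
-\Delta y+\hat a(\cdot,y)+qy=g\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega).
\end{equation}
From now on, $q$ denotes a nonnegative element of $L^2(\Omega)$. By \cite[Theorems 3.1, 3.2, and 3.5]{OQS1}, problem \eqref{eq:stateq} has a unique solution $y[q]\in C(\bar\Omega)$, which depends continuously on $q$. Moreover, for some $\varsigma>0$,
\begin{equation}\label{eq:holder}
\|y[q]\|_{C^{0,\varsigma}(\bar\Omega)}\lesssim1+\|q\|_{L^2(\Omega)}.
\end{equation}
Also $y[q]\in H^2_{\mathrm{loc}}(\Omega)$. Testing with the positive part of a difference yields the comparison principle for bounded sub- and supersolutions. Hence $y[q]$ is nonincreasing in $q$, and \ref{L1} gives $0<y[q]\le y[0]=\ys$ in $\Omega$. We set $M:=\|\ys\|_{L^\infty(\Omega)}$ and fix $C_a$ such that $0\le\partial_s\hat a\le C_a$ and $|\partial_s^2\hat a|\le C_a$ for $s\in[0,M]$.

\subsection{Subsolutions}
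Limits of states belong to the set
\[
\mathcal W:=\{w\in H_0^1(\Omega):\ 0\le w\le M,\ -\Delta w+\hat a(\cdot,w)\le g\}.
\]
Point values of its elements are understood as in \ref{L2}.

\begin{lemma}[subsolutions]\label{lem:sub}
The set $\mathcal W$ contains all states and is weakly compact in $H_0^1(\Omega)$. If $w_k\rightharpoonup w$ in $\mathcal W$, then $\limsup_kw_k(x)\le w(x)$ for all $x\in\Omega$.

For measurable $\Sigma\subset\bar\Omega$, the states $y[n\chi_\Sigma]$ decrease at every point of $\Omega$, as $n\uparrow\infty$, to a function $w_\Sigma\in\mathcal W$. This is the largest element of $\mathcal W$ that vanishes a.e.\ in $\Sigma$. It solves $-\Delta w_\Sigma+\hat a(\cdot,w_\Sigma)=g$ in every open subset of $\Omega\setminus\Sigma$.
\end{lemma}
\begin{proof}
Testing with $w$ shows that $\mathcal W$ is bounded, and Rellich's theorem that it is weakly closed. By \ref{L2}, $\limsup_kw_k(x)\le\langle w\rangle_{x,r}+Cr^{2\gamma}$, and we let $r\downarrow0$.

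Let $w_\Sigma$ be the weak limit of the decreasing sequence $y_n:=y[n\chi_\Sigma]$. Then $w_\Sigma\le y_n$ everywhere, and the first part gives pointwise convergence. The energy estimate $n\int_\Sigma y_n^2\dx\lesssim1$ shows that $w_\Sigma=0$ a.e.\ in $\Sigma$. Any $w\in\mathcal W$ with this property is a subsolution for $q=n\chi_\Sigma$, so $w\le y_n$. The equation passes to the limit in open subsets of $\Omega\setminus\Sigma$.
\end{proof}

\subsection{Prescribing point values}
Absorption in a small ball can lower the state at its center almost to zero, and it has little effect elsewhere.

\begin{lemma}[small absorbers]\label{lem:small}
Let the balls $\bar B_r(t)$, $t\in\D$, be disjoint and contained in $\Omega$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $q\ge Nr^{-2}$ in $B_r(t)$ with $N>0$, then $y[q](t)\le2dM/N+Cr^{2\gamma}$.
\item If $\D'\subset\D$ and $q'\ge0$ vanishes outside $\bigcup_{t\in\D'}B_r(t)$, then
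\[
0\le y[q]-y[q+q']\le \frac{M}{\Gamma(r)}\sum_{t\in\D'}\Gamma(|\cdot-t|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\xi\in H_0^1(B_r(t))$ solve $-\Delta\xi=g$, so that $0\le\xi\lesssim r^{2\gamma}$. The function $M(r^{-2}|x-t|^2+2d/N)+\xi$ is a supersolution of \eqref{eq:stateq} in $B_r(t)$ and is at least $M$ on $\partial B_r(t)$.

(ii) The difference lies between $0$ and $M$, vanishes on $\partial\Omega$, and is subharmonic outside the balls. The maximum principle gives the bound.
\end{proof}

\begin{lemma}[exact tracking on $\D_\circ$]\label{lem:tune}
For every $\varepsilon>0$ there are $N,r_0>0$ with the following property. If $r\le r_0$ and $y[q](t)\ge y_t+\varepsilon$ for all $t\in\D_\circ$, then there are $s_t\in[0,1]$ such that
\[
\tilde q:=q+Nr^{-2}\sum_{t\in\D_\circ}s_t\chi_{B_r(t)}
\]
satisfies $y[\tilde q](t)=y_t$ for all $t\in\D_\circ$.
\end{lemma}
\begin{proof}
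The map $(s_t)\mapsto(y[\tilde q](t)-y_t)$ is continuous on the unit cube. Take $N$ large and $r_0$ small. By Lemma~\ref{lem:small}, the component with index $t$ is negative on the face $s_t=1$ and positive on the face $s_t=0$. Such a map has a zero by the Poincar\'e--Miranda theorem \cite{Kulpa}.
\end{proof}

Exponentially small values are produced by a barrier. Define
\[
\mathcal K:=\{\phi\in W^{1,4}(\Omega):\ \phi\ge0,\ \phi=0\text{ on }K\}.
\]

\begin{lemma}[barriers]\label{lem:barrier}
Let $0\le\psi\in C^\infty(\R^d)$ vanish on $K$, let $\ell>0$, and set
\[
q_{\psi,\ell}:=(\ell^2|\nabla\psi|^2-\ell\Delta\psi)_+.
\]
Then $y[q]\le Me^{-\ell\psi}$ whenever $q\ge q_{\psi,\ell}$. Every $\phi\in\mathcal K$ is the limit in $W^{1,4}(\Omega)$ of such functions $\psi$ with $\bar\Omega\cap\supp\psi\subset\{\phi>0\}$.
\end{lemma}
\begin{proof}
The function $Y:=Me^{-\ell\psi}$ satisfies $-\Delta Y+qY\ge0$. Since $Y=M$ on $K$, the function $\zeta:=(y[q]-Y)_+\in H_0^1(\Omega)$ satisfies $g\zeta=0$. Testing with $\zeta$ gives $\|\nabla\zeta\|_{L^2(\Omega)}^2\le0$. For the last assertion, extend $\phi$ to $W^{1,4}(\R^d)$, mollify $(\phi-\delta)_+$ at a sufficiently small scale, and let $\delta\downarrow0$.
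\end{proof}

\subsection{Logarithmic estimates}
We now show that no control is asymptotically cheaper than these barriers. A state solves the linear equation
\begin{equation}\label{eq:linear}
-\Delta y+Vy=g,
\end{equation}
where $V:=q+\hat a(\cdot,y)/y$ satisfies $q\le V\le q+C_a$. For any solution $y\in H^2_{\mathrm{loc}}$ of an equation of the form \eqref{eq:linear} with $0<y\le M$, the function $v:=\log(M/y)\ge0$ satisfies
\begin{equation}\label{eq:HJ}
-\Delta v+|\nabla v|^2+g/y=V.
\end{equation}
Following Moser \cite{Moser}, we multiply by $\eta^2$ with $\eta\in C_0^\infty$ and then apply Young's inequality:
\begin{align}
\int\eta^2\big(|\nabla v|^2+g/y\big)\dx&=\int\eta^2V\dx-2\int\eta\nabla\eta\cdot\nabla v\dx,\label{eq:cacc1}\\
\int\eta^2\big(\tfrac12|\nabla v|^2+g/y\big)\dx&\le\int\eta^2V\dx+2\int|\nabla\eta|^2\dx.\label{eq:cacc2}
\end{align}
These are $H^1$ estimates, and $H^1$ does not control point values. We recover the point values by using \eqref{eq:cacc2} at all scales down to the one at which $V$ is a bounded perturbation.

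\begin{lemma}[local compactness]\label{lem:local}
Let $O\subset\R^d$ be a bounded domain and let $\ell_k\to\infty$. Let $y_k\in H^2_{\mathrm{loc}}(O)$ satisfy
\[
0<y_k\le M,\qquad -\Delta y_k+V_ky_k=g_k\ge0,\qquad V_k\ge0,\qquad \ell_k^{-2}V_k\rightharpoonup U\ \text{in }L^2(O).
\]
Set $\phi_k:=\ell_k^{-1}\log(M/y_k)$ and assume that $\liminf_k|F\cap\{\phi_k\le1\}|>0$ for some compact $F\subset O$. Then, along a subsequence, $\phi_k\rightharpoonup\phi$ in $H^1_{\mathrm{loc}}(O)$, and:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\nabla\phi|^2\le U$ a.e. If equality holds a.e., then $\phi_k\to\phi$ in $H^1_{\mathrm{loc}}(O)$.
\item $(\phi_k-\phi)_+\to0$ locally uniformly in $O$.
\item $\phi_k\to\phi$ locally uniformly in every open set in which all $g_k$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cacc2}, $\nabla\phi_k$ is bounded in $L^2_{\mathrm{loc}}(O)$. The assumption on $F$ and Poincar\'e's inequality bound $\phi_k$ in $H^1_{\mathrm{loc}}(O)$, which gives the subsequence. Dividing \eqref{eq:cacc1} by $\ell_k^2$, we obtain
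\[
\int\eta^2|\nabla\phi|^2\dx\le\limsup_k\int\eta^2|\nabla\phi_k|^2\dx\le\int\eta^2U\dx\qquad\forall\eta\in C_0^\infty(O).
\]
This proves (i). In particular, $\nabla\phi\in L^4(O)$ and $\phi$ is continuous.

Let $B_{2r}(x)\Subset O$ with $r\le1$. For $s\le r$, \eqref{eq:cacc2} gives $\int_{B_s(x)}|\nabla\phi_k|^2\dx\lesssim s^{d/2}+\ell_k^{-2}s^{d-2}$. By Poincar\'e's inequality,
\[
|\langle\phi_k\rangle_{x,s}-\langle\phi_k\rangle_{x,s/2}|\lesssim s^\gamma+\ell_k^{-1}.
\]
For large $k$, halve $r$ repeatedly until reaching a radius $r_k\in[\ell_k^{-1/\gamma},2\ell_k^{-1/\gamma})$. This takes $O(\log\ell_k)$ steps, so
\begin{equation}\label{eq:chain}
|\langle\phi_k\rangle_{x,r}-\langle\phi_k\rangle_{x,r_k}|\lesssim r^\gamma+\ell_k^{-1}\log\ell_k.
\end{equation}
We have $r_k^{2\gamma}\|V_k\|_{L^2(O)}\lesssim1$, and $-\Delta(\ell_k\phi_k)\le V_k$ by \eqref{eq:HJ}. Thus \ref{L2} gives
\begin{equation}\label{eq:point}
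\phi_k(x)-\langle\phi_k\rangle_{x,r_k}\le C\ell_k^{-1}.
\end{equation}
For fixed $r$, we have $\langle\phi_k\rangle_{x,r}\to\langle\phi\rangle_{x,r}$ uniformly for $x$ in compact sets. Letting $k\uparrow\infty$ and then $r\downarrow0$ in \eqref{eq:chain} and \eqref{eq:point} proves (ii). If $g_k=0$ in $B_{2r}(x)$, the Harnack inequality in \ref{L1} bounds the absolute value of the left side of \eqref{eq:point} by $C\ell_k^{-1}$. This proves (iii).
\end{proof}

\begin{theorem}[compactness of logarithms of states]\label{thm:compact}
Let $\ell_k\to\infty$ and $\ell_k^{-2}q_k\rightharpoonup U$ in $L^2(\Omega)$. A subsequence of $\phi_k:=\ell_k^{-1}\log(M/y[q_k])$ converges locally uniformly in $\Omega$ to a function $\phi\in\mathcal K$ with $|\nabla\phi|^2\le U$ a.e. If $|\nabla\phi|^2=U$, the convergence also holds in $H^1_{\mathrm{loc}}(\Omega)$.
\end{theorem}
\begin{proof}
For compact $F\subset\Omega$ and $\delta>0$, \eqref{eq:cacc2} gives
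\[
\int_{F\cap\{\phi_k>\delta\}}g\dx\lesssim\ell_k^2e^{-\delta\ell_k}\to0.
\]
Hence $\phi_k\to0$ in measure on $\{g>0\}$, and Lemma~\ref{lem:local} applies with $O=\Omega$. Since $\nabla\phi\in L^4(\Omega)$ and $\Omega$ is Lipschitz, $\phi\in W^{1,4}(\Omega)$. This function vanishes a.e.\ on $\{g>0\}$ and, by continuity, on $K$.

It remains to bound $\phi-\phi_k$ from above on $F$. Where $\phi<\delta$, we have $\phi-\phi_k<\delta$ because $\phi_k\ge0$. The set $F\cap\{\phi\ge\delta\}$ is compact in $\Omega\setminus K$, so Lemma~\ref{lem:local}(iii) applies there.
\end{proof}

For $t\in\Omega\setminus K$, define the capacity
\[
\capa(t):=\min\Big\{\int_\Omega|\nabla\phi|^4\dx:\ \phi\in\mathcal K,\ \phi(t)=1\Big\}>0.
\]
No condition is imposed on $\partial\Omega\setminus K$.

\begin{corollary}[sharp minimum principle]\label{cor:smp}
For every $t\in\Omega\setminus K$,
\[
\lim_{R\uparrow\infty}R^{-1/2}\log\inf\{y[q](t):\ q\ge0,\ \|q\|_{L^2(\Omega)}\le R\}=-\capa(t)^{-1/4}.
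\]
\end{corollary}
\begin{proof}
Take $\ell=R^{1/2}$. Every limit in Theorem~\ref{thm:compact} has $\|\nabla\phi\|_{L^4(\Omega)}\le1$, and hence $\phi(t)\le\capa(t)^{-1/4}$. Conversely, if $\psi$ is as in Lemma~\ref{lem:barrier} and $\|\nabla\psi\|_{L^4(\Omega)}<1$, then $\|q_{\psi,\ell}\|_{L^2(\Omega)}\le R$ for large $R$. We can choose $\psi$ with $\psi(t)$ arbitrarily close to $\capa(t)^{-1/4}$.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

Let $j_\alpha(u):=J_\alpha(y[u-\mathtt a],u)$. This functional is coercive, and \eqref{eq:holder} implies that it is weakly lower semicontinuous. Hence global solutions exist, also when $\mathtt b_\alpha=\infty$. For each $\alpha$, let $\bar u_\alpha$ be any global solution and $\bar y_\alpha$ its state. The first order condition \cite[Theorem 4.7]{OQS1}, whose proof does not need a finite upper bound, reads
\begin{equation}\label{eq:proj}
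\bar u_\alpha=\min\{\mathtt b_\alpha,\max\{\mathtt a,\alpha^{-1}\bar y_\alpha\bar p_\alpha\}\},\qquad \bar p_\alpha=\sum_{t\in\D}(\bar y_\alpha(t)-y_t)G_t^W,
\end{equation}
where $W:=\bar u_\alpha+\partial_ya(\cdot,\bar y_\alpha)\ge0$.

Recall that $\ell=|\log\alpha|$ and $\ex=j_\alpha(\bar u_\alpha)-j_\star$, where $j_\star:=\frac12\sum_t\operatorname{dist}(y_t,[0,\ys(t)])^2$. With $y=y[u-\mathtt a]$ and $z=\ys-y$, we have
\begin{multline}\label{eq:excess}
j_\alpha(u)-j_\star=\frac\alpha2\|u\|^2_{L^2(\Omega)}+\sum_{t\in\D_-}\Big[\frac12y(t)^2+|y_t|y(t)\Big]+\frac12\sum_{t\in\D_\circ}(y(t)-y_t)^2\\
+\sum_{t\in\D_+}\Big[(y_t-\ys(t))z(t)+\frac12z(t)^2\Big].
\end{multline}
Every term on the right is nonnegative. \emph{In the rest of this section we assume that $\D_+=\emptyset$.}

\subsection{The limit problem}
Define
\begin{equation}\label{eq:limit}
\mathfrak M:=\inf\Big\{\int_\Omega|\nabla\phi|^4\dx:\ (\phi,w)\in\mathcal F\Big\},
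\end{equation}
where $\mathcal F$ consists of the pairs $(\phi,w)\in\mathcal K\times\mathcal W$ such that
\[
\phi w=0\ \text{ a.e. in }\Omega,\qquad\phi(t)\ge\theta_t\ \ \forall t\in\D_-,\qquad w(t)\ge y_t\ \ \forall t\in\D_\circ.
\]
The two functions compete for space. The energy favors a large set $\{\phi>0\}$, while its complement must carry a subsolution that reaches the positive targets.

\begin{lemma}[solutions of the limit problem]\label{lem:limit}
Problem \eqref{eq:limit} has a minimizer, and $0<\mathfrak M<\infty$. For every minimizer $(\phi,w)$ there are numbers $\mu_t\ge0$, $t\in\D_-$, with $\mu_t(\phi(t)-\theta_t)=0$ such that
\begin{equation}\label{eq:EL}
\int_\Omega|\nabla\phi|^2\nabla\phi\cdot\nabla\zeta\dx=\sum_{t\in\D_-}\mu_t\zeta(t)
\end{equation}
for all $\zeta\in W^{1,4}(\Omega)$ that vanish outside a compact subset of $\{\phi>0\}$. Moreover, $\mathfrak M=\sum_t\mu_t\theta_t$. If $\D_\circ=\emptyset$, then $\phi$ is unique.
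\end{lemma}
\begin{proof}
Let $\Sigma=\bigcup_{t\in\D_-}B_r(t)$. For small $r$, this set is disjoint from $K$, and Lemma~\ref{lem:small}(ii) gives $w_\Sigma(t)>y_t$ on $\D_\circ$. Pairing $w_\Sigma$ with a sum of bump functions in $\Sigma$ shows that $\mathcal F\ne\emptyset$. A minimizer exists by Lemma~\ref{lem:sub} and the compactness of $W^{1,4}(\Omega)\hookrightarrow C(\bar\Omega)$. Its first component is not constant, so $\mathfrak M>0$.

Let $\zeta$ be as in the statement, with $\zeta(t)\ge0$ whenever $\phi(t)=\theta_t$. Then $(\phi+s\zeta,w)\in\mathcal F$ for small $s>0$, so the left side of \eqref{eq:EL} is nonnegative. As a linear functional of $\zeta$, it is therefore a nonnegative combination of the evaluations at these points. Taking $\zeta=(\phi-\delta)_+$ and letting $\delta\downarrow0$ gives the formula for $\mathfrak M$. If $\D_\circ=\emptyset$, we may take $w=0$, and the problem for $\phi$ is strictly convex.
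\end{proof}

Thus $-\operatorname{div}(|\nabla\phi|^2\nabla\phi)=\sum_t\mu_t\delta_t$ in $\{\phi>0\}$. The Dirichlet condition for the state has become a Neumann condition for $\phi$ on $\partial\Omega\cap\{\phi>0\}$.

\subsection{Convergence of optimal controls}

\begin{theorem}[the limit $\alpha\downarrow0$]\label{thm:main}
Assume that $\D_+=\emptyset$ and $\mathtt b_\alpha/\ell^2\to\infty$. Then
\begin{equation}\label{eq:value}
\lim_{\alpha\downarrow0}\frac{\ex}{\alpha\ell^4}=\frac{\mathfrak M}{2}.
\end{equation}
Every sequence $\alpha\downarrow0$ has a subsequence along which, for some minimizer $(\phi,w)$ of \eqref{eq:limit},
\[
\frac{\bar u_\alpha}{\ell^2}\to|\nabla\phi|^2\ \text{ in }L^2(\Omega),\qquad \bar y_\alpha\rightharpoonup w\ \text{ in }H_0^1(\Omega),
\]
and $\log\bar y_\alpha/\log\alpha\to\phi$ locally uniformly and in $H^1_{\mathrm{loc}}(\Omega)$. If $\D_\circ=\emptyset$, the limits that involve $\phi$ hold without passing to a subsequence.
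\end{theorem}
\begin{proof}
\emph{Step 1. Upper bound.} Let $(\phi,w)$ be a minimizer of \eqref{eq:limit}. Take $\psi$ close to $\phi$ as in Lemma~\ref{lem:barrier}. After multiplication by a factor close to one, we may assume that $\psi(t)\ge\theta_t$ on $\D_-$. The compact set $\Sigma:=\bar\Omega\cap\supp\psi$ is contained in $\{\phi>0\}$. We claim that
\begin{equation}\label{eq:margin}
w_\Sigma(t)>y_t\qquad\forall t\in\D_\circ.
\end{equation}
Fix $t\in\D_\circ$. Since $w(t)>0$, we have $\phi(t)=0$. Let $A$ be the component of $\Omega\setminus\Sigma$ that contains $t$. By Lemma~\ref{lem:sub}, both $w_\Sigma$ and $w_\Sigma-w$ are nonnegative supersolutions of $-\Delta+C_a$ in $A$. If \eqref{eq:margin} fails at $t$, then $w_\Sigma(t)=w(t)$, and \ref{L1} gives $w_\Sigma=w$ in $A$. Since $\Omega$ is connected and $A\ne\Omega$, the set $A$ has a boundary point in $\Omega\cap\Sigma$. Hence $A\cap\{\phi>0\}$ is a nonempty open set, and $w_\Sigma=w=0$ there. By \ref{L1}, $w_\Sigma=0$ in $A$, which contradicts $w(t)>0$. This proves \eqref{eq:margin}.

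The function $q_{\psi,\ell}$ is bounded and vanishes in $\Omega\setminus\Sigma$, so $y[q_{\psi,\ell}]\ge w_\Sigma$. By \eqref{eq:margin}, Lemma~\ref{lem:tune} applies with $\varepsilon$ and $r$ independent of $\alpha$. It gives a control
\[
u_\alpha=\mathtt a+\tilde q=\ell^2|\nabla\psi|^2+O(\ell)\quad\text{in }L^\infty(\Omega),
\]
which is admissible for small $\alpha$. Its state meets the targets on $\D_\circ$ and, by Lemma~\ref{lem:barrier}, is at most $M\alpha^{\theta_t}$ at $t\in\D_-$. The sums in \eqref{eq:excess} are therefore $O(\alpha)$. Letting $\alpha\downarrow0$ and then $\psi\to\phi$, we obtain $\limsup\ex/(\alpha\ell^4)\le\mathfrak M/2$.

\emph{Step 2. Compactness.} Consider a sequence along which $\ex\lesssim\alpha\ell^4$. By \eqref{eq:excess},
\begin{equation}\label{eq:apriori}
\|\bar u_\alpha\|_{L^2(\Omega)}\lesssim\ell^2,\qquad\bar y_\alpha(t)\lesssim\alpha^{\theta_t}\ell^4\ \text{ on }\D_-,\qquad|\bar y_\alpha(t)-y_t|\lesssim\sqrt\alpha\,\ell^2\ \text{ on }\D_\circ.
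\end{equation}
Pass to a subsequence such that $\ell^{-2}\bar u_\alpha\rightharpoonup U$, $\bar y_\alpha\rightharpoonup w\in\mathcal W$, and Theorem~\ref{thm:compact} yields a limit $\phi\in\mathcal K$ of $\phi_\alpha:=\ell^{-1}\log(M/\bar y_\alpha)$. Since $\bar y_\alpha\to0$ wherever $\phi>0$, we have $\phi w=0$. The second bound in \eqref{eq:apriori} gives $\phi(t)\ge\theta_t$ on $\D_-$. The third bound and Lemma~\ref{lem:sub} give $w(t)\ge y_t$ on $\D_\circ$. Thus $(\phi,w)\in\mathcal F$, and
\begin{equation}\label{eq:sandwich}
\mathfrak M\le\int_\Omega|\nabla\phi|^4\dx\le\int_\Omega U^2\dx\le\liminf\|\ell^{-2}\bar u_\alpha\|^2_{L^2(\Omega)}.
\end{equation}

\emph{Step 3. Conclusion.} We have $\|\ell^{-2}\bar u_\alpha\|^2_{L^2(\Omega)}\le2\ex/(\alpha\ell^4)$. By Step 1, both sides tend to $\mathfrak M$, and equality holds throughout \eqref{eq:sandwich}. Hence $(\phi,w)$ is a minimizer, $U=|\nabla\phi|^2$, and $\ell^{-2}\bar u_\alpha$ converges strongly. Theorem~\ref{thm:compact} gives the convergence of $\phi_\alpha$ in $H^1_{\mathrm{loc}}(\Omega)$. Finally, $\phi_\alpha$ differs from $\log\bar y_\alpha/\log\alpha$ by the constant $\ell^{-1}\log M$. Since the sequence was arbitrary, \eqref{eq:value} follows, and so does the last assertion.
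\end{proof}

\begin{remark}[necessity of the assumptions]\label{rem:sharp}
Step 2 uses neither the growth of $\mathtt b_\alpha$ nor the condition $\D_-\cap K=\emptyset$. If the latter fails, then $\mathcal F=\emptyset$, and so $\ex/(\alpha\ell^4)\to\infty$. If \eqref{eq:value} held and $\mathtt b_\alpha\lesssim\ell^2$ along a sequence, we would obtain a minimizer with $\nabla\phi\in L^\infty(\Omega)$. Testing \eqref{eq:EL} with $(1-|x-t|/r)_+$ would give $\mu_t\lesssim r^{d-1}\to0$ for every $t$, which contradicts $\mathfrak M>0$. Thus \eqref{eq:value} holds if and only if $\mathtt b_\alpha/\ell^2\to\infty$.
\end{remark}

\subsection{The residuals}
For $t\in\D_-$, Theorem~\ref{thm:main} determines $\bar y_\alpha(t)$ only up to a factor $\alpha^{o(1)}$. To go further, we pass to the limit in the equation for the product $\bar y_\alpha\bar p_\alpha$. This product plays the role of the density in the Hopf--Cole formulation of mean field games; see \cite{Cirant}. The main difficulty is that \eqref{eq:proj} gives no bound for it where the upper constraint is active.

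\begin{theorem}[limits of the residuals]\label{thm:res}
Under the assumptions of Theorem~\ref{thm:main}, and along the subsequence obtained there,
\[
\frac{\bar y_\alpha(t)\,(\bar y_\alpha(t)-y_t)}{\alpha\ell^3}\to2\mu_t\qquad\forall t\in\D_-,
\]
where the numbers $\mu_t$ are those associated with $\phi$ in \eqref{eq:EL}.
\end{theorem}
\begin{proof}
Let $\alpha$ be small. Write $y=\bar y_\alpha$, $q=\bar u_\alpha-\mathtt a$, $v=\ell\phi_\alpha$, $\lambda_t=y(t)-y_t$, and $G_t=G_t^W$. With $V$ as in \eqref{eq:linear}, we have $|W-V|\le C_ay$. Let $B\Subset\Omega\setminus K$ be a union of balls centered at the points of $\D_-$ on which $\phi\ge2/5$. By Theorem~\ref{thm:main}, $y\le\alpha^{1/3}$ in $B$.

\emph{Step 1. A supersolution of the adjoint equation.} Set $\beta:=1-\ell^{-1}$, $\omega(x):=\ell^{-2}|x|^2$, and $Z_0:=y^\beta e^{-\omega}\in H^2_{\mathrm{loc}}(\Omega)$. Then
\[
Z_0^{-1}(-\Delta+W)Z_0=W+\beta\Delta v+\Delta\omega-|\beta\nabla v+\nabla\omega|^2.
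\]
By \eqref{eq:HJ}, $\Delta v\ge|\nabla v|^2-V$. Moreover, $W-\beta V\ge\ell^{-1}q-C_ay$ and
\[
|\beta\nabla v+\nabla\omega|^2\le\big(\beta^2+(4\ell)^{-1}\big)|\nabla v|^2+(1+4\ell)|\nabla\omega|^2.
\]
Since $\beta-\beta^2\ge3/(4\ell)$, it follows that
\[
Z_0^{-1}(-\Delta+W)Z_0\ge\frac q\ell+\frac{|\nabla v|^2}{2\ell}+\frac{2d}{\ell^2}-\frac C{\ell^3}-C_ay.
\]
On the set $\{Z_0<\ell^{-3}\}$, which contains $B$, we have $y\le y^\beta\le2Z_0\le2\ell^{-3}$. The sum of the last three terms is therefore nonnegative there. By Kato's inequality, $Z:=\min\{Z_0,\ell^{-3}\}$ satisfies
\begin{equation}\label{eq:Z}
(-\Delta+W)Z\ge h:=(4\ell)^{-1}y\,(q+|\nabla v|^2)\chi_B\quad\text{in }\Omega.
\end{equation}
Comparing $Z$ with the Dirichlet solution for the datum $\min\{h,n\}$ and letting $n\uparrow\infty$ gives $\int_\Omega G_th\dx\le Z(t)$. Since $\phi_\alpha(t)$ is bounded, $Z(t)\le y(t)^\beta\lesssim y(t)$. Therefore
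\begin{equation}\label{eq:weighted}
\int_BG_t\,y\,(q+|\nabla v|^2)\dx\lesssim\ell\,y(t)\qquad\forall t\in\D_-.
\end{equation}

\emph{Step 2. The points of $\D_\circ$ do not contribute in $B$.} Let $t\in\D_\circ$ and $r:=\ell^{-3/\varsigma}$. By \eqref{eq:holder} and \eqref{eq:apriori}, $y\ge y_t/2$ on $\bar B_r(t)$, so $Z=\ell^{-3}$ there. By \eqref{eq:Z} and the comparison principle, $G_t\le\Gamma(r)\ell^3Z$ in $\Omega\setminus B_r(t)$. Using \eqref{eq:apriori} once more, we obtain
\begin{equation}\label{eq:negl}
|\lambda_t|\,yG_t\lesssim\Gamma(r)\ell^5\alpha^{1/2+2/3}=o(\alpha)\quad\text{uniformly in }B.
\end{equation}

\emph{Step 3. Passage to the limit.} Since $\lambda_t>0$ on $\D_-$, the quantities
\[
m:=\frac{y}{\alpha\ell^2}\sum_{t\in\D_-}\lambda_tG_t,\qquad\kappa_t:=\frac{\lambda_ty(t)}{\alpha\ell^3},\qquad\kappa:=\sum_{t\in\D_-}\kappa_t
\]
are positive. Let $\Lambda:=\mathtt b_\alpha/\ell^2$, $m':=\min\{m,\Lambda\}$, and $m'':=m-m'$. By \eqref{eq:proj} and \eqref{eq:negl}, $\ell^{-2}q=m'+o(1)$ uniformly in $B$. Hence $m'\to|\nabla\phi|^2$ in $L^2(B)$. Estimate \eqref{eq:weighted} gives
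\[
\int_Bm\,(\ell^{-2}q+|\nabla\phi_\alpha|^2)\dx\lesssim\kappa.
\]
Where $m''>0$, we have $\ell^{-2}q\ge\Lambda/2$. Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:tail}
\int_Bm''\dx\lesssim\kappa\Lambda^{-1},\qquad\int_Bm''|\nabla\phi_\alpha|\dx\lesssim\kappa\Lambda^{-1/2}.
\end{equation}
For $\zeta\in C_0^\infty(B)$, we use $g\zeta=0$ and $\nabla y=-\ell y\nabla\phi_\alpha$ to compute
\[
(-\Delta+W)(\zeta y)=y\,[\,2\ell\nabla\phi_\alpha\cdot\nabla\zeta-\Delta\zeta+(W-V)\zeta\,].
\]
By \ref{L3},
\[
\sum_{t\in\D_-}\kappa_t\zeta(t)=2\int_Bm\nabla\phi_\alpha\cdot\nabla\zeta\dx+O(\ell^{-1})\int_Bm\dx.
\]
We split $m=m'+m''$ and use the convergence of $m'$ and $\nabla\phi_\alpha$ in $L^2(B)$, then \eqref{eq:tail} and \eqref{eq:EL}. The result is
\[
\sum_{t\in\D_-}\kappa_t\zeta(t)=2\sum_{t\in\D_-}\mu_t\zeta(t)+o(1)(1+\kappa).
\]
Taking $\zeta=1$ on $\D_-$ shows that $\kappa$ is bounded. Since $\zeta$ is arbitrary, $\kappa_t\to2\mu_t$.
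\end{proof}

\begin{remark}[one tracking point]
If $\D=\D_-=\{t\}$, then $\mathfrak M=\theta_t^4\capa(t)$ and $\mu_t=\theta_t^3\capa(t)$. Consequently,
\[
\bar y_\alpha(t)\sim\tfrac12\big(\capa(t)\,\alpha\ell^3\big)^{1/2}\ \text{ if }y_t=0,\qquad\bar y_\alpha(t)\sim2|y_t|^{-1}\capa(t)\,\alpha\ell^3\ \text{ if }y_t<0.
\]
These expressions depend on $a$, $\mathtt a$, and $f$ only through the set $K$.
\end{remark}

\subsection{Small positive targets and symmetry breaking}
When the positive targets are small, the condition on $w$ reduces to a topological one. Let $\mathcal F_0$ be the set of all $\phi\in\mathcal K$ such that $\phi(t)\ge\theta_t$ on $\D_-$ and every $t\in\D_\circ$ lies in a compact connected subset of $\{\phi=0\}$ that meets $K$. Consider
\begin{equation}\label{eq:cheb}
\mathfrak M_0:=\inf\Big\{\int_\Omega|\nabla\phi|^4\dx:\ \phi\in\mathcal F_0\Big\}.
\end{equation}
This is an analogue, for the $4$-capacity, of Chebotarev's problem of joining given points by a continuum of least capacity. See \cite{BSY} for related problems with the planar Green capacity.

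\begin{theorem}[a problem of Chebotarev type]\label{thm:cheb}
Let the targets on $\D_\circ$ tend to zero, with all other data fixed. Then $\mathfrak M\to\mathfrak M_0$, and the first components of minimizers of \eqref{eq:limit} converge in $W^{1,4}(\Omega)$, along subsequences, to minimizers of \eqref{eq:cheb}.
\end{theorem}
\begin{proof}
We first show that $(\phi,w)\in\mathcal F$ implies $\phi\in\mathcal F_0$. Let $t\in\D_\circ$, so that $\phi(t)=0$. Suppose that the component of $t$ in the compact set $\{\phi=0\}$ misses $K$. Then this set is the union of two disjoint compact sets $F_1\ni t$ and $F_2\supset K$. Take a smooth $\eta$ equal to one near $F_1$ and to zero near $F_2$. Then $w\nabla\eta=0$ and $g\eta=0$ a.e. Testing the inequality for $w$ with $\eta^2w$ gives $\eta w=0$, which contradicts $w(t)>0$. Hence $\phi\in\mathcal F_0$, and $\mathfrak M\ge\mathfrak M_0$.

Conversely, let $\phi\in\mathcal F_0$ and $\delta\in(0,1/4)$. The function $\phi_\delta:=(1+4\delta)(\phi-\delta)_+$ satisfies $\phi_\delta(t)\ge\theta_t$ on $\D_-$. For $t\in\D_\circ$, the component $A$ of $\{\phi<\delta\}$ that contains $t$ is open in $\bar\Omega$ and meets $K$. Since $\bar\Omega$ is a manifold with boundary, $A\cap\Omega$ is connected, and $g\not\equiv0$ in this set. By Lemma~\ref{lem:sub} and \ref{L1}, $w_{\{\phi>\delta\}}(t)>0$. Thus $(\phi_\delta,w_{\{\phi>\delta\}})\in\mathcal F$ once the positive targets are small. Letting $\delta\downarrow0$ gives $\limsup\mathfrak M\le\mathfrak M_0$.

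Finally, $\mathcal F_0$ is weakly sequentially closed in $W^{1,4}(\Omega)$. Indeed, weak convergence implies uniform convergence, and a sequence of compact connected subsets of $\bar\Omega$ has a subsequence with a compact connected Hausdorff limit. Weak limits of minimizers therefore solve \eqref{eq:cheb}. The convergence of the energies makes the convergence strong.
\end{proof}

\begin{corollary}[symmetry breaking]\label{cor:sym}
Let $\Omega=B_1(0)$, $a\equiv0$, $f=\chi_{B_{1/4}(-e_1/2)}$, $\mathtt a=0$, and $\mathtt b_\alpha=\ell^3$. Let $\D=\{0,e_1/2\}$, with target $0$ at the origin and $\tau$ at $e_1/2$. There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$ and all $\alpha<\alpha_0(\tau)$, no global solution is invariant under all orthogonal maps that fix $e_1$.

In particular, the global solution is not unique. If $d=3$, no global solution is a strict local solution, and none satisfies the sufficient second order condition of \cite[Theorem 4.8]{OQS1}.
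\end{corollary}
\begin{proof}
If the first assertion fails, Theorems~\ref{thm:main} and~\ref{thm:cheb} produce an invariant minimizer $\phi$ of \eqref{eq:cheb}. Let $F\subset\{\phi=0\}$ be a compact connected set joining $e_1/2$ to $K$. Its image under $(x_1,x')\mapsto x_1e_1+|x'|e_2$ has the same properties and lies in $\{x_2\ge0\}$.

Let $A:=\{x\in\bar\Omega\setminus K:x_2<0\}$, which is connected and open in $\bar\Omega$. For every nonnegative $\zeta\in W^{1,4}(\Omega)$ with compact support in $A$, we have $\phi+\zeta\in\mathcal F_0$. Hence $\int_\Omega|\nabla\phi|^2\nabla\phi\cdot\nabla\zeta\dx\ge0$. The choice $\zeta=\eta^4(\phi+\delta)^{-3}$, with a smooth cutoff $\eta$, gives
\[
\int_\Omega\eta^4|\nabla\log(\phi+\delta)|^4\dx\le(4/3)^4\int_\Omega|\nabla\eta|^4\dx\qquad\forall\delta>0.
\]
By Morrey's inequality, $\log(\phi+\delta)$ has locally bounded oscillation in $A$, uniformly in $\delta$. So $\{\phi=0\}\cap A$ is open and closed in $A$. It is empty because $0\in\bar A$ and $\phi(0)>0$. By invariance, all zeros of $\phi$ lie in $K$ or on the $x_1$-axis. Thus $\phi$ has no zero on $\{x_1=0\}$. This is a contradiction, since $F$ meets that hyperplane.

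If $d=3$, rotating a global solution by suitable small angles about the $x_1$-axis gives other global solutions arbitrarily close to it. This excludes the quadratic growth that \cite[Theorem 4.8]{OQS1} derives from the sufficient condition.
\end{proof}

\section{Targets above the largest state}\label{sec:conc}

We now assume that $\D_+\ne\emptyset$. Any absorption then increases the last sum in \eqref{eq:excess} to first order, and it no longer pays to act on a set of fixed size. The price per unit of absorbed mass is
\[
P:=\sum_{t\in\D_+}(y_t-\ys(t))\,G_t^{W^\star}>0,\qquad W^\star:=\partial_s\hat a(\cdot,\ys).
\]

\begin{theorem}[concentration]\label{thm:conc}
Assume that $\D_+\neq\emptyset$ and $\mathtt b_\alpha=\infty$, and let $\alpha\downarrow0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $d=2$, and set $\sigma_t:=4\pi(\ys(t)-(y_t)_+)$ for $t\in\D\setminus\D_+$. Then
\[
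\ell\,\ex\to\sum_{t\in\D\setminus\D_+}\sigma_tP(t),\qquad\ell\,(\bar u_\alpha-\mathtt a)\bar y_\alpha\to\sum_{t\in\D\setminus\D_+}\sigma_t\delta_t,
\]
where the second limit holds against continuous functions with compact support in $\Omega$.
\item Let $d=3$ and $\rho:=\sqrt\alpha\,\ell^2$. Then
\[
\frac{\ex}{\rho}\to\frac{2\pi}{\sqrt{54}}\sum_{t\in\D_-}\theta_t^2\sqrt{P(t)\ys(t)}.
\]
For every $t\in\D_-$, we have $\alpha\ell^2\bar u_\alpha(t+\rho\,\cdot)\to|\nabla\phi_t|^2$ in $L^2_{\mathrm{loc}}(\R^3)$, where
\[
\phi_t(x):=\frac{\theta_t}2\Big(1-\big(|x|/R_t\big)^{1/3}\Big)_+,\qquad R_t:=\frac{\theta_t^2}{\sqrt{864\,P(t)\ys(t)}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $d=3$ and $t\in\D_-$, define
\[
E_t(R):=4\pi P(t)\ys(t)R+\frac{\pi\theta_t^4}{216R}.
\]
Its unique minimizer on $(0,\infty)$ is $R_t$, and the limit claimed for $\ex/\rho$ is $\sum_tE_t(R_t)$. Direct integration gives $\int|\nabla\phi_t|^4\dx=\pi\theta_t^4/(108R_t)$.

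\emph{Step 1. The absorbed mass.} Given $q$, let $y=y[q]$, $z=\ys-y$, and $\nu=qy$. Then $-\Delta z+cz=\nu$, where $c:=\int_0^1\partial_s\hat a(\cdot,y+sz)\,\mathrm ds$ satisfies $0\le c\le C_a$ and $|c-W^\star|\le C_az$. By \ref{L3}, $z(t)=\int_\Omega G_t^c\nu\dx$. Hence, for $t\in\D$ and small $r$,
\begin{equation}\label{eq:massup}
(\Gamma(r)-C)\int_{B_r(t)}\nu\dx\le z(t).
\end{equation}
Define $P_q>0$ as $P$, with $c$ in place of $W^\star$. Then \ref{L3} also gives
\begin{equation}\label{eq:loss}
\sum_{t\in\D_+}(y_t-\ys(t))z(t)=\int_\Omega P_q\nu\dx,\qquad\|P_q-P\|_{L^\infty(\Omega)}\lesssim\|z\|_{L^{10}(\Omega)}.
\end{equation}
Finally, let $B_{2s}(t)\Subset\Omega$. The difference between $z$ and the potential of $\nu\chi_{B_{2s}(t)}$ is subharmonic in $B_{2s}(t)$ and at most $z$. Therefore
\begin{equation}\label{eq:masslow}
z(x)\le\int_{B_{2s}(t)}\Gamma(|x-x'|)\nu(x')\,\mathrm dx'+Cs^{-d}\|z\|_{L^1(\Omega)}\qquad\forall x\in B_s(t).
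\end{equation}

\emph{Step 2. Upper bounds.} We choose $q$ supported in shrinking balls around $\D_-$. By Lemma~\ref{lem:small}(ii), $y[q](t)\to\ys(t)>y_t$ on $\D_\circ$, so Lemma~\ref{lem:tune} applies with a fixed $\varepsilon$ and any radius $r\to0$. We take $u=\mathtt a+\tilde q$ and apply Step 1 to $\tilde q$. Lemma~\ref{lem:small}(ii) shows that $z\to0$ in $L^{10}(\Omega)$, so $P_{\tilde q}-P\to0$ uniformly.

For $d=2$, let $r=\sqrt\alpha\,\ell^3$ and $q=\ell^2r^{-2}\sum_{t\in\D_-}\chi_{B_r(t)}$. Then $\alpha\|u\|_{L^2(\Omega)}^2\lesssim\ell^{-2}$, and $y(t)\lesssim\ell^{-2}$ on $\D_-$ by Lemma~\ref{lem:small}(i). Since $\Gamma(r)\sim\ell/(4\pi)$, \eqref{eq:massup} gives $\ell\int_{B_r(t)}\nu\dx\le\sigma_t+o(1)$ for $t\in\D\setminus\D_+$. By \eqref{eq:loss}, $z(t)\lesssim\ell^{-1}$ on $\D_+$, and \eqref{eq:excess} yields $\limsup\ell\,\ex\le\sum_t\sigma_tP(t)$.

For $d=3$, take $0\le\psi_t\in C_0^\infty(B_{R_t}(0))$ close to $\phi_t$ in $W^{1,4}$, with $\psi_t(0)\ge\theta_t/2$. Let $\psi=\sum_{t\in\D_-}\psi_t((\cdot-t)/\rho)$, $q=q_{\psi,\ell}$, and $r=\sqrt\alpha$. Then $\alpha\|\tilde q-q\|^2_{L^2(\Omega)}\lesssim\sqrt\alpha=o(\rho)$, and so
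\[
\rho^{-1}\alpha\|u\|^2_{L^2(\Omega)}\to\sum_{t\in\D_-}\int_{\R^3}|\nabla\psi_t|^4\dx.
\]
By Lemma~\ref{lem:barrier}, the sum over $\D_-$ in \eqref{eq:excess} is $O(\sqrt\alpha)$. By \eqref{eq:massup}, the mass of $\nu$ is at most $(4\pi\ys(t)R_t+o(1))\rho$ near $t\in\D_-$ and is $O(\sqrt\alpha)$ near $\D_\circ$. We use \eqref{eq:loss} and \eqref{eq:excess}, and then let $\psi_t\to\phi_t$. This gives $\limsup\ex/\rho\le\sum_tE_t(R_t)$.

\emph{Step 3. A first lower bound.} From now on, $q=\bar u_\alpha-\mathtt a$. Since $\ex\to0$, \eqref{eq:excess} gives $z(t)\to0$ on $\D_+$. As $-\Delta z+C_az\ge0$ and $0\le z\le M$, \ref{L1} implies that $z\to0$ in $L^{10}(\Omega)$. Fix a small $s>0$. By \eqref{eq:excess} and \eqref{eq:loss},
\begin{equation}\label{eq:lower}
\ex-\frac\alpha2\|\bar u_\alpha\|^2_{L^2(\Omega)}\ge\int_\Omega P_q\nu\dx\ge\sum_{t\in\D\setminus\D_+}\Big(\inf_{B_{2s}(t)}P-o(1)\Big)\int_{B_{2s}(t)}\nu\dx.
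\end{equation}

\emph{Step 4. The case $d=2$.} Let $t\in\D\setminus\D_+$. From $\ex\to0$ we obtain $4\pi z(t)\to\sigma_t$ and $\sqrt\alpha\|\nu\|_{L^2(\Omega)}\to0$. The function $(\Gamma(|\cdot-t|)-\Gamma(\sqrt\alpha))_+$ has $L^2$ norm $O(\sqrt\alpha)$. Thus \eqref{eq:masslow} gives
\[
z(t)\le\Gamma(\sqrt\alpha)\int_{B_{2s}(t)}\nu\dx+o(1),\qquad\text{whence}\qquad\liminf\,\ell\int_{B_{2s}(t)}\nu\dx\ge\sigma_t.
\]
Inserting this in \eqref{eq:lower} and letting $s\downarrow0$ proves the first limit in (i).

By \eqref{eq:lower} and the positivity of $P$, the measures $\ell\nu\dx$ are locally bounded. Any limit $\nu_0$ satisfies $\nu_0\ge\sum_t\sigma_t\delta_t$ and $\int_\Omega P\,\mathrm d\nu_0\le\sum_t\sigma_tP(t)$. Hence $\nu_0=\sum_t\sigma_t\delta_t$.

\emph{Step 5. The case $d=3$.} Take any sequence $\alpha\downarrow0$. For $t\in\D_-$, define
\[
\tilde y:=\bar y_\alpha(t+\rho\,\cdot),\qquad U_\alpha:=\alpha\ell^2\bar u_\alpha(t+\rho\,\cdot),\qquad\tilde\nu:=\rho^2(\nu\chi_{B_{2s}(t)})(t+\rho\,\cdot).
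\]
For every $S>0$,
\[
\int_{B_S(0)}U_\alpha^2\dx=\frac\alpha\rho\int_{B_{S\rho}(t)}\bar u_\alpha^2\dx,\qquad n_\alpha:=\int_{\R^3}\tilde\nu\dx=\frac1\rho\int_{B_{2s}(t)}\nu\dx.
\]
By Step 2 and \eqref{eq:lower}, both quantities are bounded, independently of $S$. Along a subsequence, $U_\alpha\rightharpoonup U$ in $L^2_{\mathrm{loc}}(\R^3)$ with $U\in L^2(\R^3)$. After rescaling, \eqref{eq:masslow} becomes
\begin{equation}\label{eq:newton}
\tilde y\ge\ys(t)-\Gamma*\tilde\nu-o(1)\quad\text{locally uniformly in }\R^3.
\end{equation}
The mean of $\Gamma*\tilde\nu$ over $B_S(0)$ is at most $Cn_\alpha/S$. For large $S$ and small $\alpha$, we therefore have $\tilde y\ge\ys(t)/2$ on at least half of $B_S(0)$.

Since $t\notin K$, the function $\tilde y$ solves \eqref{eq:linear} in $B_S(0)$ with zero right side and potential $\ell^2(U_\alpha+o(1))$. Lemma~\ref{lem:local} and a diagonal argument show that $\ell^{-1}\log(M/\tilde y)\to\phi$ locally uniformly in $\R^3$, with $|\nabla\phi|^2\le U$. By \eqref{eq:excess}, $\bar y_\alpha(t)\lesssim\rho^{\theta_t}$, so $\phi(0)\ge\theta_t/2$.

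Let $F\subset\{\phi>0\}$ be compact. Then $\tilde y\to0$ uniformly on $F$, and \eqref{eq:newton} gives $\Gamma*\tilde\nu\ge\ys(t)-o(1)$ there. Integration against the equilibrium measure of $F$ shows that $\liminf n_\alpha$ is at least $\ys(t)$ times the Newtonian capacity of $F$. Among compact sets of given volume, balls have the least capacity \cite{PS}, and a ball of radius $R$ has capacity $4\pi R$. Hence $\{\phi>0\}$ has the volume of a ball of some finite radius $R$, and
\begin{equation}\label{eq:iso}
\liminf n_\alpha\ge4\pi\ys(t)R.
\end{equation}
In particular, the uniformly continuous function $\phi$ tends to zero at infinity. Let $\phi^\#$ be its symmetric decreasing rearrangement. H\"older's inequality and the P\'olya--Szeg\H{o} inequality give
\begin{equation}\label{eq:PS}
\Big(\frac{\theta_t}2\Big)^4\le\Big(\int_0^R|\partial_r\phi^\#|\,\mathrm dr\Big)^4\le\frac{27R}{4\pi}\int_{\R^3}|\nabla\phi^\#|^4\dx\le\frac{27R}{4\pi}\int_{\R^3}|\nabla\phi|^4\dx\le\frac{27R}{4\pi}\int_{\R^3}U^2\dx.
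\end{equation}

We choose one subsequence for all $t\in\D_-$ and write $R=R(t)$. The limits $U$, $\phi$, and $R(t)$ do not depend on $s$. Insert \eqref{eq:iso} in \eqref{eq:lower}, use weak lower semicontinuity on $B_S(0)$, and let $S\uparrow\infty$ and $s\downarrow0$. With \eqref{eq:PS}, we find
\[
\liminf\ex/\rho\ge\sum_{t\in\D_-}E_t(R(t))\ge\sum_{t\in\D_-}E_t(R_t).
\]
Together with Step 2, this proves the first limit in (ii).

It also forces equality at each stage. Thus $R(t)=R_t$, and $U_\alpha\to U=|\nabla\phi|^2$ strongly in $L^2_{\mathrm{loc}}(\R^3)$. Equality in \eqref{eq:PS} gives $\phi^\#=\phi_t$ and $\|\nabla\phi\|_{L^4}=\|\nabla\phi^\#\|_{L^4}$. The last identity also holds for $(\phi-\delta)_+$, since the P\'olya--Szeg\H{o} inequality applies separately to this function and to $\min\{\phi,\delta\}$.

We now use the theorem of Brothers and Ziemer \cite{BZ}: a compactly supported $0\le v\in W^{1,4}(\R^3)$ with $\|\nabla v\|_{L^4}=\|\nabla v^\#\|_{L^4}$ is a translate of $v^\#$, provided that $\nabla v^\#\ne0$ a.e.\ in $\{0<v^\#<\sup v\}$. Hence $(\phi-\delta)_+$ is a translate of $(\phi_t-\delta)_+$ for small $\delta>0$. The translation is zero because $\phi(0)\ge\theta_t/2$. Therefore $\phi=\phi_t$. Since the sequence was arbitrary, the proof is complete.
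\end{proof}

\end{document}
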